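\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\New}{New}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\re}{Re}

\title[SDP-REP Certificates and Number Fields]{A Hierarchy of SDP-REP Nonnegativity Certificates Indexed by Number Fields}
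\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the convex semialgebraic sets that can be described by semidefinite and relative entropy constraints, and show that their descriptions depend on arithmetic. For every irrational algebraic number $\alpha\in(0,1)$, we construct a closed convex semialgebraic cone of nonnegative sextics that contains the SOS+SONC cone. It has a lifted representation by linear matrix inequalities and power cones with exponents in a field $E\subseteq\R$ if and only if $\alpha\in E$. This holds for lifts of any size and with arbitrary real coefficients.

In particular, these cones are SDP-REP representable but are not spectrahedral shadows. The fields of real algebraic numbers index pairwise distinct classes of semialgebraic sets between the two models, ordered exactly as the fields are. Neither a finite list of exponents nor a bounded number of scalar entropy constraints suffices to represent all of these sets.
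\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Lower bounds for a real polynomial $f$ are commonly computed by choosing a tractable convex cone $\cX$ of nonnegative polynomials and solving
\[
\sup\{t\in\R : f-t\in\cX\}.
\]
The cone of \emph{sums of squares (SOS)} leads to \emph{semidefinite programming (SDP)} \cite{Las01}. The cone of \emph{sums of nonnegative circuit polynomials (SONC)} \cite{IW16} leads to \emph{relative entropy programming (REP)} \cite{CS16,DIW17}. Dressler and Wang \cite{DW26} recently built a bounded degree hierarchy on the sum of these cones. They formulate each level as an \emph{SDP-REP}, a conic program with constraints of both kinds.

For this particular cone, the entropy constraints can be eliminated. Averkov proved that the SONC cone is second order cone representable \cite[Theorem~17]{Ave19}, because the geometric means in the circuit inequalities have rational weights. Every level of the hierarchy in \cite{DW26} is therefore described by a \emph{spectrahedral shadow}, that is, by a projection of the feasible set of an SDP.

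\smallskip
Spectrahedral shadows have known limits. Scheiderer showed that the cone of nonnegative polynomials is not a spectrahedral shadow outside the Hilbert cases \cite{Sch18}. The same holds for copositive matrices of size at least five, by Bodirsky, Kummer, and Thom \cite{BKT22}, and a recent preprint gives hyperbolicity cones with this property \cite{OAI26}. These results do not provide SDP-REP representations of the sets in question.

On the other side, Chandrasekaran and Shah observed that entropy constraints describe transcendental sets, which no SDP can describe \cite{CS13}. They also asked whether semialgebraic sets can profit from transcendental representations \cite{CS16}. Semialgebraic sets are the ones that matter in polynomial optimization, and for them transcendence is no obstruction. Moreover, the logarithm has very accurate semidefinite approximations \cite{FSP19}. One might thus expect that Averkov's theorem reflects a general principle: transcendental constraints can be removed from any description of a semialgebraic set.

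\medskip
We show that this principle fails, and that number fields measure the failure. Our tool is the \emph{power cone} $|r|\le p^\beta q^{1-\beta}$, which is a circuit inequality with real weights and is REP representable for every $\beta\in(0,1)$. We make three contributions.

First, for each irrational algebraic $\alpha\in(0,1)$ we construct a closed convex cone $\cS_\alpha$ of nonnegative sextics from linear matrix inequalities and power cones of exponent $\alpha$, and we prove that it is semialgebraic (Theorem~\ref{thm:upper}). The main step is a dichotomy for pairs of pseudo-moment functionals. It gives a second description of $\cS_\alpha$ in which no irrational power occurs.

Second, we prove that every lift of $\cS_\alpha$ by linear matrix inequalities and power cones has $\alpha$ in the field generated by its exponents (Theorem~\ref{thm:lower}). The same is true for every larger cone of nonnegative polynomials. The proof builds on the factorization theorem of Gouveia, Parrilo, and Thomas \cite{GPT13} and on Scheiderer's tensor evaluation \cite{Sch21}. From \cite{BKT22} we take the use of Hahn series, and we adapt the classical odd cycle argument for the Horn form recalled in \cite[Example~3.4]{BKT22}. The new point is that a Galois conjugation of the exponents is compatible with all power cones whose exponents it fixes.

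Third, we deduce that fields of real algebraic numbers are determined, together with their inclusions, by the semialgebraic sets that their power cones represent (Corollary~\ref{cor:fields}). We also show that the number of entropy constraints needed for semialgebraic sets is unbounded (Corollary~\ref{cor:count}).

\medskip
Section~\ref{sec:prelim} collects background on lifts and Hahn series. We construct $\cS_\alpha$ in Section~\ref{sec:cone} and prove the obstruction in Section~\ref{sec:obstruction}. Section~\ref{sec:hierarchy} contains the consequences, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We write $\Sigma_{N,2d}$, $C_{N,2d}$, and $P_{N,2d}$ for the cones of SOS, SONC, and nonnegative polynomials in $N$ variables of degree at most $2d$. The cone $\Sigma_{N,2d}$ is closed. Unit vectors are denoted by $e_j$. For nonzero vectors $a,a'$ in a Euclidean space, $\sin(a,a')$ is the sine of the angle between the lines that they span. It satisfies the triangle inequality.

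\subsection{Conic lifts}

For $\beta\in(0,1)$, the \emph{power cone} with exponent $\beta$ is
\[
\cP_\beta:=\{(p,q,r)\in\R^3 : p,q\ge0,\ |r|\le p^\beta q^{1-\beta}\}.
\]
Its nonzero proper faces are rays. Its dual is $\{(\beta p,(1-\beta)q,r):(p,q,r)\in\cP_\beta\}$.

\begin{definition}
Let $A\subseteq(0,1)$. A set is \emph{$A$-representable} if it equals $\pi(L\cap\cK)$, where $\pi$ is an affine map, $L$ is an affine subspace, and $\cK$ is a finite product of positive semidefinite cones and cones $\cP_\beta$ with $\beta\in A$. Both $\pi$ and $L$ may have arbitrary real coefficients. For a field $E\subseteq\R$, we say \emph{$E$-representable} for $(E\cap(0,1))$-representable.
\end{definition}

The $\emptyset$-representable sets are the spectrahedral shadows. They coincide with the $\Q$-representable sets, since hypographs of geometric means with rational weights are second order cone representable \cite{BN01}. The $A$-representable sets are closed under affine images and preimages, finite intersections, products, and Minkowski sums.

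Every $A$-representable set is SDP-REP representable. Indeed, for $p,q\ge0$ we have $(p,q,r)\in\cP_\beta$ if and only if some $\nu\ge|r|$ satisfies
\[
\beta\,\nu\log(\nu/p)+(1-\beta)\,\nu\log(\nu/q)\le0 .
\]

We use the following standard form of conic duality; compare \cite{GPT13}.

\begin{lemma}\label{lem:duality}
A nonempty $A$-representable set $\cX$ has a representation $\pi(L\cap\cK)$ with the following property. An affine function $\ell$ is nonnegative on $\cX$ if and only if there are $B\in\cK^*$ and $c\ge0$ such that
\begin{equation}\label{eq:duality}
\ell(\pi(\kappa))=\ip{B}{\kappa}+c\qquad\text{for all }\kappa\in L.
\end{equation}
Moreover, $\cX^*$ and $\cl\cone(\cX)$ are $A$-representable.
\end{lemma}

\begin{proof}
Replace $\cK$ by its smallest face containing $L\cap\cK$, and work in the span of this face. The face is again a product of cones of the allowed types, and $L$ now meets its interior. Strong duality gives \eqref{eq:duality}. Since $\cK^*$ is linearly isomorphic to $\cK$, condition \eqref{eq:duality} is an $A$-representation of $\cX^*$. Finally, $\cl\cone(\cX)=\cX^{**}$.
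\end{proof}

\subsection{Exponential sums}

An \emph{exponential sum} on a finite-dimensional real vector space is a finite sum $g(\phi)=\sum_m c_m\exp\ip{m}{\phi}$. The function determines its coefficients. Its \emph{Newton polytope} $\New(g)$ is the convex hull of the $m$ with $c_m\ne0$.

\begin{lemma}\label{lem:newton}
If exponential sums $g,G$ satisfy $g^2\le G$ everywhere, then $2\New(g)\subseteq\New(G)$.
\end{lemma}

\begin{proof}
Otherwise, there is a nonempty open set of $\phi$ whose maximum on $2\New(g)$ exceeds their maximum on $\New(G)$. Choose such a $\phi$ with a unique maximizer on $\New(g)$. Then $g(t\phi)^2>G(t\phi)$ for large $t$.
\end{proof}

\subsection{Hahn series}

Let $E\subseteq\R$ be a field and $\Gamma$ an ordered $E$-vector space. The \emph{Hahn field} $\R((t^\Gamma))$ consists of the formal series $\sum_\gamma c_\gamma t^\gamma$ with real coefficients and well-ordered support. We use Neumann's lemma \cite{Neu49}. The sum of two well-ordered subsets of an ordered abelian group is well-ordered, and each of its elements has only finitely many decompositions. Moreover, an \emph{infinitesimal}, meaning a series with positive support, can be substituted into any formal power series.

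A positive element has the form $c\,t^\gamma(1+\iota)$ with $c>0$ and $\iota$ infinitesimal. For $\beta\in E$, set
\[
\bigl(c\,t^\gamma(1+\iota)\bigr)^\beta:=c^\beta\,t^{\beta\gamma}\sum_{i\ge0}\binom{\beta}{i}\iota^i .
\]
The Hahn field is a model of the theory of restricted analytic functions \cite[Section~2]{DMM94}, and these maps satisfy Miller's complete axioms for power functions \cite{Mil94}. This gives the following known extension of Tarski's transfer principle.

\begin{theorem}[\cite{DMM94,Mil94}]\label{thm:transfer}
A first-order sentence built from real constants, $+$, $\cdot$, $<$, and the functions $x\mapsto x^\beta$ $(x>0,\ \beta\in E)$ holds in $\R$ if and only if it holds in $\R((t^\Gamma))$.
\end{theorem}

\section{A semialgebraic cone with an irrational lift}\label{sec:cone}

Throughout, $\alpha\in(0,1)$ is algebraic of degree $n\ge2$, and indices $k,l\in\{1,2,3\}$ are read modulo $3$. We first associate three affine maps with $\alpha$ and encode them in a family of sextics. We then build a cone around this family and describe it in two ways.

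\subsection{Three affine maps}

Let $\vartheta:=(1,\alpha,\dots,\alpha^{n-1})\in\R^n$. As $\sigma$ runs through the embeddings $\Q(\alpha)\to\C$, the vectors $\sigma(\vartheta)$ form a basis of $\C^n$, by the Vandermonde determinant.

Since $\Q(\alpha)$ is dense in $\Q(\alpha)\otimes_\Q\R$, there is $\mu\in\Q(\alpha)$ with $\mu>0$ and $\re\sigma(\mu)<0$ for all $\sigma\ne\mathrm{id}$. After multiplying $\mu$ by a positive integer, we have
\[
M\vartheta=\mu\vartheta\qquad\text{for a matrix }M\in\Z^{n\times n}.
\]
Then $M\sigma(\vartheta)=\sigma(\mu)\sigma(\vartheta)$ for every $\sigma$. We keep $M$ fixed. For an embedding $\sigma\ne\mathrm{id}$, define affine maps of $\R^n$ by
\[
\Phi_1(\tau):=\tau,\qquad \Phi_2(\tau):=\tau+\re\sigma(\vartheta),\qquad \Phi_3(\tau):=M\tau .
\]
Let $\delta\colon\R^n\to\R^{n-1}$ be given by $\delta(\tau)_j:=\tau_{j+1}-\alpha\tau_j$. Its kernel is $\R\vartheta$.

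\begin{lemma}[Separation]\label{lem:separation}
There is a finite set $\Omega$ of tuples $(k,l,\lambda,c)$, where $c\in\Z$ and $\lambda=\ip{q}{\delta(\cdot)}$ with $q\in\Z^{n-1}\setminus\{0\}$, such that every $\tau\in\R^n$ satisfies
\[
\lambda(\Phi_k(\tau))\ge c+1\qquad\text{and}\qquad\lambda(\Phi_l(\tau))\le c-1
\]
for at least one tuple in $\Omega$.
\end{lemma}

\begin{proof}
We have $\delta\circ M=\bar M\circ\delta$ for a matrix $\bar M$ whose eigenvalues have negative real parts. Thus, for a unit vector $d\in\R^{n-1}$, the vector $\bar Md$ is not a nonnegative multiple of $d$. Hence some integer vector $q$ satisfies $\ip{q}{d}>0>\ip{q}{\bar Md}$. By compactness of the sphere, there is $\rho_0>0$ such that finitely many tuples $(1,3,\lambda,0)$ cover all $\tau$ with $\|\delta(\tau)\|\ge\rho_0$.

The vector $\re\sigma(\vartheta)=\frac12(\sigma(\vartheta)+\bar\sigma(\vartheta))$ is not in $\R\vartheta$. We can therefore choose $q$ with $\lambda(\re\sigma(\vartheta))\ge3$. Then $\tau$ is covered by $(2,1,\lambda,\lceil\lambda(\tau)\rceil+1)$. Only finitely many of these tuples occur for $\|\delta(\tau)\|\le\rho_0$.
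\end{proof}

\subsection{A family of sextics}

In variables $u=(u_1,u_2,u_3)$ and $v=(v_1,v_2,v_3)$, let $p_k:=u_{k+1}u_{k+2}$ and
\[
h:=\sum_{k=1}^3\Bigl((u_{k+1}^2-u_{k+2}^2+v_k^2)^2-u_k^4+2u_k^2v_k^2+2v_k^2v_{k+1}^2\Bigr).
\]
Adding any one of the three terms $4p_k^2$ turns $h$ into a sum of squares. Indeed, expansion gives
\begin{equation}\label{eq:hsos}
\begin{aligned}
h+4p_k^2={}&\bigl(u_{k+1}^2+u_{k+2}^2-u_k^2+v_{k+1}^2-v_{k+2}^2-v_k^2\bigr)^2\\
&+4\bigl(u_{k+2}^2v_{k+2}^2+u_{k+1}^2v_k^2+v_{k+1}^2v_{k+2}^2+v_{k+1}^2v_k^2\bigr).
\end{aligned}
\end{equation}

Let $W_0:=\{w\in\Z^n:\|w\|_\infty\le\max_{i,j}|M_{ij}|\}$ and $W:=W_0\setminus\{0\}$. For a small constant $\varepsilon>0$ and further variables $s=(s_1,s_2,s_3)$ and $z=(z_{k,w})$, put
\begin{equation}\label{eq:Theta}
\Theta(u,v,s,z):=h+\frac4{\varepsilon^2}\sum_{k=1}^3\Bigl((s_k-p_{k+1}-p_{k+2})^2+\sum_{w\in W}(p_k-p_kz_{k,w})^2\Bigr).
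\end{equation}
For $y\in\R_{>0}^n$ and $w\in W_0$, let
\[
m_{k,w}(y):=\exp\ip{w}{\Phi_k(\log y)} .
\]
This is a Laurent monomial in $y$ with a positive coefficient.

Our polynomials have $N:=9+|W|$ \emph{variables} $\xi=(u,v,s,(x_w)_{w\in W})$ and depend on positive \emph{parameters} $\eta=(u',v',s',y)\in\R_{>0}^{9+n}$. With $\circ$ denoting the entrywise product, they are
\begin{equation}\label{eq:family}
f_\sigma(\xi,\eta):=\Theta\bigl(u\circ u',\ v\circ v',\ s\circ s',\ (x_w\,m_{k,w}(y))_{k,w}\bigr).
\end{equation}
They have degree six in $\xi$.

\begin{example}
For $\alpha=(\sqrt5-1)/2$ we may take $\mu=\alpha$ and $M=\left(\begin{smallmatrix}0&1\\1&-1\end{smallmatrix}\right)$, so that $N=17$. Here $\delta(M\tau)=-(1+\alpha)\delta(\tau)$. The map $\Phi_3$ exchanges the two sides of the line $\tau_2=\alpha\tau_1$, and $\Phi_2$ moves this line off itself. In the parameters $y$, the line becomes the curve $y_2=y_1^\alpha$, which is not semialgebraic.
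\end{example}

\subsection{A dichotomy for pseudo-moments}

Fix $\sigma$ and a set $\Omega$ as in Lemma~\ref{lem:separation}. We assume $\varepsilon\le1/50$. All constants implied by $O(\varepsilon)$ depend only on $\alpha$, $M$, $\sigma$, and $\Omega$, which are chosen before $\varepsilon$.

Let $\cU$ be the space of Laurent polynomials in $\eta$ spanned by the quadratic monomials in $(u',v')$, the $s_k'$, and the $p_k(u')m_{k,w}(y)$ with $w\in W_0$. Let $\cT$ be the cone of linear functionals $T$ on the span of $\cU\cdot\cU$ with $T(g^2)\ge0$ for all $g\in\cU$. It is defined by one linear matrix inequality. Applying $T$ to the coefficients of \eqref{eq:family} gives a polynomial
\[
F_T(\xi):=T\bigl(f_\sigma(\xi,\cdot)\bigr),
\]
which depends linearly on $T$.

For $T\in\cT$, the form $T(gg')$ makes $\cU$, modulo its kernel, a Euclidean space. Let $a_{k,w}$ be the class of $p_k(u')m_{k,w}(y)$ in this space. Inner products of these vectors are linear in $T$. If the vectors are nonzero, we set
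\[
r_k(w):=\log\bigl(\|a_{k,w}\|/\|a_{k,0}\|\bigr),\qquad \tau^{(k)}:=(r_k(e_1),\dots,r_k(e_n)).
\]

\begin{definition}
A family of vectors is \emph{aligned} if its members are nonzero and any two of them satisfy $\sin(a,a')\le5\sqrt\varepsilon$. A functional $T\in\cT$ is \emph{coherent} if the family of all $a_{k,w}$, with $k\in\{1,2,3\}$ and $w\in W_0$, is aligned.
\end{definition}

Coherence is a semialgebraic condition on $T$. Evaluation at a parameter $\eta$ is coherent, because its Euclidean space is a line. For two members of an aligned family, we have
\begin{equation}\label{eq:aligned}
\log|\ip{a}{a'}|=\log\|a\|+\log\|a'\|+O(\varepsilon).
\end{equation}

\begin{lemma}\label{lem:means}
Let $T\in\cT$.
\begin{enumerate}
\item[(i)] If $(a_{k,w})_{w\in W_0}$ is aligned for some $k$, then $r_k(w)=\ip{w}{\tau^{(k)}}+O(\varepsilon)$ for all $w\in W_0$.
\item[(ii)] If $T$ is coherent, then $\tau^{(k)}=\Phi_k(\tau^{(1)})+O(\varepsilon)$ for all $k$.
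\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $w,w',w+w'\in W_0$, then $\ip{a_{k,w+w'}}{a_{k,0}}=\ip{a_{k,w}}{a_{k,w'}}$. By \eqref{eq:aligned},
\[
r_k(w+w')=r_k(w)+r_k(w')+O(\varepsilon).
\]
This gives $r_k(-e_j)=-r_k(e_j)+O(\varepsilon)$, and the claim follows by induction on $\|w\|_1$.

(ii) The $j$-th coordinate of $\Phi_k(\tau)$ is $\ip{w}{\tau}+d$ for some $w\in W_0$ and $d\in\R$. Hence $m_{k,e_j}=\exp(d)\,m_{1,w}$, and so $\ip{a_{k,e_j}}{a_{1,0}}=\exp(d)\ip{a_{k,0}}{a_{1,w}}$. By \eqref{eq:aligned}, $r_k(e_j)=r_1(w)+d+O(\varepsilon)$. Now apply (i).
\end{proof}

The next lemma is the main step of the construction. The terms in \eqref{eq:Theta} that involve $s_k$ were included for its sake.

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
Let $T\in\cT$ with $F_T\notin\Sigma_{N,6}$. Then $(a_{k,w})_{w\in W_0}$ is aligned for each $k$, and at least one of the following holds:
\begin{enumerate}
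\item[(a)] $T$ is coherent;
\item[(b)] $\tau^{(k)}=\tau^{(l)}+O(\varepsilon)$ for all $k,l$.
\end{enumerate}
If $F_T\notin P_{N,6}$, then \textup{(b)} holds.
\end{lemma}

\begin{proof}
Since $\Sigma_{N,6}$ is closed, there is a linear functional $T'$ that is nonnegative on $\Sigma_{N,6}$ and satisfies $T'(F_T)<0$. If $F_T\notin P_{N,6}$, we choose $T'$ to be a point evaluation. As before, $T'$ defines a Euclidean quotient of the space of polynomials in $\xi$ of degree at most three. Let $b_{k,w}$ be the class of $p_k(u)x_w$, where $x_0:=1$.

Let $\Lambda:=T\otimes T'$. For $G=\sum_i g_i(\eta)g_i'(\xi)$ with $g_i\in\cU$ and $\deg g_i'\le3$, the value $\Lambda(G^2)$ is the squared norm of the class of $\sum_i g_i\otimes g_i'$. In particular, it is nonnegative. Put
\[
\rho_k:=\|a_{k,0}\|\,\|b_{k,0}\|,\qquad \rho:=\min_k\rho_k .
\]
By \eqref{eq:hsos}, the term $h$ contributes at least $-4\rho^2$ to $\Lambda(f_\sigma)=T'(F_T)<0$. Hence each square in the sum in \eqref{eq:Theta} has $\Lambda$-value less than $\varepsilon^2\rho^2$. In particular, $\rho>0$.

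The squares that involve $z$ give
\[
\|a_{k,0}\otimes b_{k,0}-a_{k,w}\otimes b_{k,w}\|<\varepsilon\rho_k .
\]
Thus all $a_{k,w}$ and $b_{k,w}$ are nonzero. Projecting one tensor factor onto $a_{k,w}^\perp$ or $b_{k,w}^\perp$, we obtain
\begin{equation}\label{eq:within}
\sin(a_{k,0},a_{k,w})<\varepsilon,\qquad \sin(b_{k,0},b_{k,w})<\varepsilon .
\end{equation}
This proves the first assertion. Comparing the norms of the two tensors also gives
\begin{equation}\label{eq:reciprocal}
r_k(w)=-\log\bigl(\|b_{k,w}\|/\|b_{k,0}\|\bigr)+O(\varepsilon).
\end{equation}

Now let $k\ne l$. The square that involves $s_j$, with $j\notin\{k,l\}$, shows that
\[
a_{k,0}\otimes b_{k,0}+a_{l,0}\otimes b_{l,0}
\]
lies within $\varepsilon\rho$ of a tensor of rank at most one. Its second singular value is therefore at most $\varepsilon\rho$, and its first is at most $2\max\{\rho_k,\rho_l\}$. Their product is $\|a_{k,0}\wedge a_{l,0}\|\,\|b_{k,0}\wedge b_{l,0}\|$. Dividing by $\rho_k\rho_l$ yields
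\[
\sin(a_{k,0},a_{l,0})\,\sin(b_{k,0},b_{l,0})\le2\varepsilon .
\]
So, for each of the three pairs $\{k,l\}$, one of the two sines is at most $\sqrt{2\varepsilon}$. For two of the pairs this happens on the same side, and these pairs share an index. Since $2\sqrt{2\varepsilon}+2\varepsilon\le5\sqrt\varepsilon$, it follows from \eqref{eq:within} that the family of all $a_{k,w}$ or the family of all $b_{k,w}$ is aligned.

The first case is (a). In the second case, apply \eqref{eq:aligned} to the identity $\ip{b_{k,w}}{b_{l,0}}=\ip{b_{k,0}}{b_{l,w}}$. Together with \eqref{eq:reciprocal}, this gives $r_k(w)=r_l(w)+O(\varepsilon)$, and hence (b). If $T'$ is a point evaluation, then all $b_{k,w}$ lie on a line, so the second case applies.
\end{proof}

\subsection{The cone and its two descriptions}

We now use power cones to exclude alternative (b). Let $\lambda=\ip{q}{\delta(\cdot)}$ with $q\in\Z^{n-1}\setminus\{0\}$. Expanding and repeating terms, we write
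\[
\lambda(\tau)=\sum_{i=1}^J\beta_i\ip{w_i}{\tau},\qquad \beta_i\in\{1,\alpha\},\quad w_i\in\{\pm e_1,\dots,\pm e_n\},
\]
with $J=2\|q\|_1$. For $c\in\R$, let $H(k,\lambda,c)$ be the set of $T\in\cT$ for which there are $\nu_1,\dots,\nu_J\ge0$ with
\[
\nu_i\le\bigl(\|a_{k,w_i}\|^2\bigr)^{\beta_i}\bigl(\|a_{k,0}\|^2\bigr)^{1-\beta_i},
\qquad
(\nu_1\cdots\nu_J)^{1/J}\ge\exp(2c/J)\,\|a_{k,0}\|^2 .
\]
The squared norms are linear in $T$, so $H(k,\lambda,c)$ is an $\{\alpha\}$-representable convex cone. If $(a_{k,w})_{w\in W_0}$ is aligned, then taking logarithms and using Lemma~\ref{lem:means}(i) gives
\begin{equation}\label{eq:halfspace}
T\in H(k,\lambda,c)\iff\sum_i\beta_i\,r_k(w_i)\ge c,
\qquad\text{where}\quad\sum_i\beta_i\,r_k(w_i)=\lambda(\tau^{(k)})+O(\varepsilon).
\end{equation}

For $\omega=(k,l,\lambda,c)\in\Omega$, define
\[
K_\omega:=H\bigl(k,\lambda,c+\tfrac12\bigr)\cap H\bigl(l,-\lambda,-c+\tfrac12\bigr).
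\]
Finally, we take the Minkowski sums
\begin{equation}\label{eq:cone}
S^\sigma:=\Sigma_{N,6}+\sum_{\omega\in\Omega}\{F_T:T\in K_\omega\},
\qquad
\cS_\alpha:=\cl\Bigl(C_{N,6}+\sum_{\sigma\ne\mathrm{id}}S^\sigma\Bigr).
\end{equation}

\begin{theorem}\label{thm:upper}
For all sufficiently small $\varepsilon>0$, the closed convex cone $\cS_\alpha$ is semialgebraic and $\{\alpha\}$-representable. It satisfies
\[
\Sigma_{N,6}+C_{N,6}\subseteq\cS_\alpha\subseteq P_{N,6},
\]
and it contains $f_\sigma(\cdot,\eta)$ for all $\sigma\ne\mathrm{id}$ and all $\eta\in\R_{>0}^{9+n}$.
\end{theorem}

\begin{proof}
Representability follows from \eqref{eq:cone}, Lemma~\ref{lem:duality}, and the fact that $C_{N,6}$ is a spectrahedral shadow \cite[Theorem~17]{Ave19}. For the remaining claims, fix $\sigma$. We make two observations, valid for small $\varepsilon$.

First, every coherent $T$ lies in some $K_\omega$. Indeed, choose $\omega$ by applying Lemma~\ref{lem:separation} to $\tau^{(1)}$. By Lemma~\ref{lem:means}(ii),
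\[
\lambda(\tau^{(k)})\ge c+1-O(\varepsilon),\qquad \lambda(\tau^{(l)})\le c-1+O(\varepsilon),
\]
and \eqref{eq:halfspace} gives $T\in K_\omega$.

Second, let $T\in K_\omega$ with $F_T\notin\Sigma_{N,6}$. By Lemma~\ref{lem:dichotomy}, we may apply \eqref{eq:halfspace} to both $k$ and $l$. This yields
\[
\lambda(\tau^{(k)})-\lambda(\tau^{(l)})\ge1-O(\varepsilon),
\]
which excludes alternative (b). Hence $T$ is coherent and $F_T\in P_{N,6}$.

The second observation shows that $S^\sigma\subseteq P_{N,6}$. The two together show that
\[
S^\sigma=\Sigma_{N,6}+\cone\{F_T:T\in\cT\text{ is coherent}\}.
\]
The right-hand side is semialgebraic, by Carath\'eodory's theorem and the Tarski--Seidenberg theorem. Therefore $\cS_\alpha$ is semialgebraic. Evaluation at $\eta$ is coherent, so $f_\sigma(\cdot,\eta)\in S^\sigma$.
\end{proof}

From now on, we fix such an $\varepsilon$.

\section{The arithmetic obstruction}\label{sec:obstruction}

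In this section, we show that the exponent $\alpha$ cannot be avoided. A lift expresses $f_\sigma$ as a sum of squares and weighted arithmetic-geometric mean inequalities. We evaluate this expression at Hahn series and restrict it to three faces of the Newton polytope of $\Theta$. The three restrictions impose incompatible signs.

\subsection{From a lift to an identity of series}

Let $E\subseteq\R$ be a field. Order $\Gamma:=E^9\times E(\alpha)$ lexicographically, where $E(\alpha)$ carries the order of $\R$, and let $R:=\R((t^\Gamma))$. Let $\cB$ be the ring of real series
\[
\sum_{\gamma,\gamma'}c_{\gamma,\gamma'}\,t^\gamma\otimes t^{\gamma'}
\]
whose support lies in a product of two well-ordered subsets of $\Gamma$. Expanding products gives a ring homomorphism $R\otimes_\R R\to\cB$.

A \emph{positive tensor} is an element $V=r\otimes r'\in\cB$ with $r,r'>0$. Its \emph{leading term} $V_0$ is the tensor product of the leading terms of $r$ and $r'$. For $\beta\in E\cap(0,1)$, we put $V^\beta:=r^\beta\otimes(r')^\beta$ and
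\[
\psi_\beta(V):=\beta V+(1-\beta)-V^\beta .
\]
Positive tensors are squares. For a real number $x>0$, we have $\psi_\beta(x)\ge0$, with equality only for $x=1$.

For $\xi\in R_{>0}^N$ and $\eta\in R_{>0}^{9+n}$, we write $f_\sigma(\xi\otimes1,1\otimes\eta)\in\cB$ for the value of $f_\sigma$ with the variables placed in the first factor and the parameters in the second. This is the tensor evaluation of \cite{Sch21}.

\begin{lemma}\label{lem:identity}
Suppose that an $E$-representable set $\cX$ of polynomials nonnegative on $\R_{>0}^N$ contains $f_\sigma(\cdot,\eta)$ for all $\eta\in\R_{>0}^{9+n}$. Then, for all $\xi\in R_{>0}^N$ and $\eta\in R_{>0}^{9+n}$, there is a finite decomposition
\begin{equation}\label{eq:identity}
f_\sigma(\xi\otimes1,1\otimes\eta)=\sum_i g_i^2+\sum_j U_j\,\psi_{\beta_j}(V_j).
\end{equation}
Here $g_i\in\cB$, $\beta_j\in E\cap(0,1)$, the $U_j$ and $V_j$ are positive tensors, and no $V_j$ has leading term $1$.
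\end{lemma}

\begin{proof}
Write $\cX=\pi(L\cap\cK)$ as in Lemma~\ref{lem:duality}. For every positive real $\xi$, evaluation at $\xi$ has a certificate \eqref{eq:duality}. For every positive real $\eta$, some $\kappa\in L\cap\cK$ satisfies $\pi(\kappa)=f_\sigma(\cdot,\eta)$. By Theorem~\ref{thm:transfer}, both statements hold over $R$. Let $B$, $c$, and $\kappa$ be the resulting data for the given $\xi$ and $\eta$.

Write $\kappa=\sum_i\zeta_i\kappa^{(i)}$ as an affine combination of real points $\kappa^{(i)}\in L$, with $\zeta_i\in R$. Then
\[
f_\sigma(\xi\otimes1,1\otimes\eta)
=\sum_i\pi(\kappa^{(i)})(\xi)\otimes\zeta_i
=\sum_i\bigl(\ip{B}{\kappa^{(i)}}+c\bigr)\otimes\zeta_i
=c\otimes1+\sum_\nu B_\nu\otimes\kappa_\nu ,
\]
where $\nu$ runs through the coordinates. The term $c\otimes1$ is a square. We treat the factors of $\cK$ one at a time.

A positive semidefinite matrix over the real closed field $R$ is a sum of matrices $bb^\top$. A pair $bb^\top$, $aa^\top$ contributes the square $(\sum_\nu b_\nu\otimes a_\nu)^2$.

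Over $R$, the cone $\cP_\beta$ is generated by $(1,0,0)$, $(0,1,0)$, and the vectors $(a,1,\pm a^\beta)$ with $a>0$. Its dual is generated by the first two vectors and the vectors $(\beta b,1-\beta,\pm b^\beta)$ with $b>0$. Positive multiples of two generators contribute a sum of positive tensors or a term $U\psi_\beta(V)$ with $V=b\otimes a$.

It remains to remove the terms with $V_0=1$. In that case, $V=(1+\iota)\otimes(1+\iota')$ with $\iota,\iota'$ infinitesimal. We have
\[
\psi_\beta(1+X)=X^2\bigl(\tfrac12\beta(1-\beta)+\cdots\bigr),
\]
which is a square in $\R[[X]]$. Hence $\psi_\beta((1+X)(1+X'))$ is a square in $\R[[X,X']]$. By Neumann's lemma we may substitute $\iota\otimes1$ and $1\otimes\iota'$. So $U\psi_\beta(V)$ is a square in $\cB$.
\end{proof}

\subsection{Incompatible faces}

The following rigidity property holds for arbitrary real exponents.

\begin{lemma}\label{lem:rigid}
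Let $g$ be a finite real linear combination of terms $X^aY^bZ^{1-a-b}$ with $a,b\ge0$ and $a+b\le1$. If $g(X,X+Z,Z)=0$ for all $X,Z>0$, then $g$ is a real multiple of $X-Y+Z$.
\end{lemma}

\begin{proof}
Setting $Z=1$ gives an identity $\sum c_{a,b}X^a(1+X)^b=0$. Continue it analytically along a loop with winding numbers $j$ around $0$ and $j'$ around $-1$. The term indexed by $(a,b)$ is multiplied by $\exp(2\pi\mathrm{i}(ja+j'b))$. Distinct characters of $\Z^2$ are linearly independent, so the subsum over each class of $(a,b)$ modulo $\Z^2$ vanishes.

Two distinct points of the triangle $a,b\ge0$, $a+b\le1$ are congruent modulo $\Z^2$ only if both are vertices. Hence $c_{a,b}=0$ at all other points. So $g$ is a linear form, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $E\subseteq\R$ be a field with $\alpha\notin E$. Then no $E$-representable set of polynomials nonnegative on $\R_{>0}^N$ contains $\cS_\alpha$.
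\end{theorem}

\begin{proof}
Suppose that such a set exists. Since $\alpha\notin E$, there is an embedding $\sigma\colon E(\alpha)\to\C$ that fixes $E$ and satisfies $\sigma(\alpha)\ne\alpha$. We use the family $f_\sigma$ given by its restriction to $\Q(\alpha)$. By Theorem~\ref{thm:upper}, Lemma~\ref{lem:identity} applies.

\smallskip
\emph{Step 1: Choice of the point.} For $i=1,\dots,9$, let the $i$-th coordinate of $(u,v,s)$ be $t^{(e_i,0)}$, and let that of $(u',v',s')$ be $t^{(-e_i,0)}$. Further, let
\[
x_w:=t^{(0,\ip{w}{\vartheta})},\qquad y_j:=t^{(0,-\vartheta_j)} .
\]
The left-hand side of \eqref{eq:identity} is then $\theta:=\Theta(\hat u,\hat v,\hat s,\hat z)$. Here $(\hat u,\hat v,\hat s)$ are the nine monomials $t^{(e_i,0)}\otimes t^{(-e_i,0)}$. Since $M\vartheta=\mu\vartheta$, we have
\begin{equation}\label{eq:zhat}
\hat z_{k,w}=\exp\bigl(\ip{w}{\Phi_k(0)}\bigr)\;t^{(0,\ip{w}{\vartheta})}\otimes t^{(0,-\mu_k\ip{w}{\vartheta})},
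\end{equation}
where $\mu_1=\mu_2=1$ and $\mu_3=\mu$. Fix a decomposition \eqref{eq:identity} of $\theta$, and let $c_{i,k}\in\R$ be the coefficient of the monomial $\hat u_k^2$ in $g_i$. We will prove that
\begin{equation}\label{eq:signs}
c_{i,k+2}=-c_{i,k+1}\ \text{ for all }i,\qquad\text{and}\qquad\sum_i c_{i,k+1}^2=1,
\end{equation}
for each $k$. This is a contradiction, since the first relations give $c_{i,1}=-c_{i,2}=c_{i,3}=-c_{i,1}$, so that all $c_{i,k}$ vanish. Fix $k$ for the rest of the proof.

\smallskip
\emph{Step 2: A weight that selects one face.} Write elements of $\Gamma$ as $\gamma=(\gamma_1,\gamma_0)$, with $\gamma_1\in E^9$ and $\gamma_0\in E(\alpha)$. Let $\mathrm{pr}\colon E^9\to E^4$ select the coordinates that belong to $u_k,v_{k+1},v_{k+2},s_k$. We give $t^\gamma\otimes t^{\gamma'}$ the \emph{weight}
\[
\bigl(\gamma_1+\gamma_1',\ \mathrm{pr}(\gamma_1),\ \gamma_0+\gamma_0'/\mu_k\bigr)\in E^9\times E^4\times E(\alpha),
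\]
and we order weights lexicographically. The weight is $E$-linear. Since $\mu_k>0$, it is strictly increasing in $\gamma$ and in $\gamma'$. By Neumann's lemma, a nonzero element of $\cB$ has a least weight, and only finitely many of its terms have this weight. Their sum is the \emph{initial form}. It lies in the group ring $\R[\Gamma\times\Gamma]$, which is a domain, so initial forms are multiplicative.

A term of $\theta$ that involves $\hat u_k$, $\hat v_{k+1}$, $\hat v_{k+2}$, or $\hat s_k$ has positive weight. This includes all terms with a factor $\hat z_{l,w}$ for $l\ne k$, because $u_k$ divides $p_l$. By \eqref{eq:zhat}, the remaining terms have weight zero. With $\hat p:=\hat u_{k+1}\hat u_{k+2}$, the initial form of $\theta$ is therefore
\[
\theta^\circ=(\hat u_{k+1}^2-\hat u_{k+2}^2+\hat v_k^2)^2
+\frac4{\varepsilon^2}\Bigl((\hat s_{k+1}-\hat p)^2+(\hat s_{k+2}-\hat p)^2+\hat p^2\sum_{w\in W}(1-\hat z_{k,w})^2\Bigr).
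\]

\smallskip
\emph{Step 3: Initial forms do not cancel.} We evaluate elements of $\R[\Gamma\times\Gamma]$ at $E$-linear maps $\phi\colon\Gamma\times\Gamma\to\R$ by the rule
\[
t^\gamma\otimes t^{\gamma'}\longmapsto\exp\phi(\gamma,\gamma').
\]
The maps $\phi$ form a finite-dimensional real vector space and separate the points of $\Gamma\times\Gamma$. So nonzero elements become nonzero exponential sums. Since $\phi$ is $E$-linear, evaluation commutes with taking the $\beta$-th power of a positive monomial, for every $\beta\in E$.

The initial form of a summand $g_i^2$ is a square. The initial form of a summand $U\psi_\beta(V)$ is
\begin{equation}\label{eq:initial}
\beta U_0V_0,\qquad(1-\beta)U_0,\qquad\text{or}\qquad U_0\,\psi_\beta(V_0),
\end{equation}
according to whether the weight of $V_0$ is negative, positive, or zero. In the last case, we use that $\psi_\beta(V_0)\ne0$ because $V_0\ne1$.

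Thus the initial forms of all nonzero summands in \eqref{eq:identity} are nonzero, nonnegative functions of $\phi$, and they cannot cancel. It follows that no summand, and hence no $g_i$, has a term of negative weight. Taking the parts of weight zero gives
\begin{equation}\label{eq:face}
\theta^\circ=\sum_i(g_i^\circ)^2+\sum_jG_j .
\end{equation}
Here $g_i^\circ$ is the weight zero part of $g_i$, and each $G_j$ is zero or of a form listed in \eqref{eq:initial}.

\smallskip
\emph{Step 4: The support of $g_i^\circ$.} A monomial of weight zero is uniquely a product of powers of $\hat u_{k+1},\hat u_{k+2},\hat v_k,\hat s_{k+1},\hat s_{k+2}$, with exponents in $E$, and of a factor
\[
[\gamma_0]:=t^{(0,\gamma_0)}\otimes t^{(0,-\mu_k\gamma_0)},\qquad\gamma_0\in E(\alpha).
\]
Give $\hat u$ and $\hat v$ degree one, $\hat s$ degree two, and $[\gamma_0]$ degree zero. Every monomial of $\theta^\circ$ has degree four, and its five exponents are nonnegative. For $l\in\{k+1,k+2\}$, the only monomial of $\theta^\circ$ of the form $\hat u_l^4[\gamma_0]$ is $\hat u_l^4$.

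By \eqref{eq:face}, we have $(g_i^\circ)^2\le\theta^\circ$, so Lemma~\ref{lem:newton} applies. Hence every monomial of $g_i^\circ$ has degree two, and its five exponents are nonnegative. Moreover, the only monomial of the form $\hat u_l^2[\gamma_0]$ that can occur in $g_i^\circ$ is $\hat u_l^2$. Its coefficient is $c_{i,l}$.

\smallskip
\emph{Step 5: Specialization.} For $X,Y,Z>0$, evaluate \eqref{eq:face} at
\[
\hat u_{k+1}=\sqrt X,\quad\hat u_{k+2}=\sqrt Y,\quad\hat v_k=\sqrt Z,\quad\hat s_{k+1}=\hat s_{k+2}=\sqrt{XY},
\]
and
\[
[\gamma_0]=\begin{cases}\exp(-\re\sigma(\gamma_0))&\text{if }k=2,\\ 1&\text{otherwise.}\end{cases}
\]
Because $\sigma$ fixes $E$, the map $\re\sigma$ is $E$-linear. So this is an evaluation of the kind considered in Step~3. By \eqref{eq:zhat} and the definition of $\Phi_2$, it sends every $\hat z_{k,w}$ to $1$. We obtain an identity
\[
(X-Y+Z)^2=\sum_i\bar g_i(X,Y,Z)^2+\sum_j\bar G_j(X,Y,Z)
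\]
with nonnegative summands. All of them vanish on the surface $Y=X+Z$.

Each monomial with a positive coefficient has become a positive multiple of some $X^aY^bZ^c$, which has no zeros. So a nonzero $G_j$ must be of the third form in \eqref{eq:initial}, and the image of $V_0$ equals $1$ on the surface. The functions $1$, $\log X$, $\log Z$, and $\log(X+Z)$ are linearly independent. Hence the image of $V_0$ is identically $1$, and all $\bar G_j$ are zero.

By Step~4, each $\bar g_i$ satisfies the hypothesis of Lemma~\ref{lem:rigid}. A monomial that involves $\hat s_{k+1}$ or $\hat s_{k+2}$ acquires positive powers of both $X$ and $Y$. Therefore the coefficients of $X$ and $Y$ in $\bar g_i$ are $c_{i,k+1}$ and $c_{i,k+2}$. Lemma~\ref{lem:rigid} gives $\bar g_i=c_{i,k+1}(X-Y+Z)$. This proves \eqref{eq:signs}, and with it the theorem.
\end{proof}

\section{The hierarchy between SDP and SDP-REP}\label{sec:hierarchy}

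Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives our main result.

\begin{theorem}\label{thm:main}
For every irrational algebraic $\alpha\in(0,1)$, there are $N$ and a closed convex semialgebraic cone $\cS_\alpha$ with $\Sigma_{N,6}+C_{N,6}\subseteq\cS_\alpha\subseteq P_{N,6}$ such that, for every field $E\subseteq\R$,
\[
\cS_\alpha\text{ is $E$-representable}\quad\Longleftrightarrow\quad\alpha\in E .
\]
In particular, $\cS_\alpha$ is SDP-REP representable and is not a spectrahedral shadow.
\end{theorem}

The cone $\cS_\alpha$ contains no line, so it has a compact base. By Lemma~\ref{lem:duality}, this base is a compact convex semialgebraic set that satisfies the same equivalence.

\subsection{Dependence on the field}

Let $\mathfrak S(E)$ denote the class of closed convex semialgebraic sets that are $E$-representable. The class $\mathfrak S(\Q)$ consists of the closed spectrahedral shadows, and all members of every $\mathfrak S(E)$ are SDP-REP representable.

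\begin{corollary}\label{cor:fields}
Let $E,E'\subseteq\R$ be fields, with $E$ algebraic over $\Q$. Then
\[
\mathfrak S(E)\subseteq\mathfrak S(E')\quad\Longleftrightarrow\quad E\subseteq E'.
\]
In particular, there are continuum many distinct classes $\mathfrak S(E)$. Moreover, for every finite set $A\subseteq(0,1)$, some semialgebraic SDP-REP representable cone is not $A$-representable.
\end{corollary}

\begin{proof}
If $E\subseteq E'$, the inclusion of classes is clear. Otherwise there is $\alpha\in(E\setminus E')\cap(0,1)$, and $\cS_\alpha$ lies in $\mathfrak S(E)\setminus\mathfrak S(E')$. Adjoining to $\Q$ the square roots of different sets of primes gives continuum many fields. Finally, the algebraic numbers in the finitely generated field $\Q(A)$ form a finite extension of $\Q$. So some algebraic $\alpha\in(0,1)$ lies outside $\Q(A)$.
\end{proof}

For instance, the exponents $1/\sqrt2$ and $1/\sqrt3$ each represent a semialgebraic set that the other cannot. The exponent $1/\pi$ represents neither of these sets.

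\subsection{Dependence on the number of constraints}

A scalar entropy constraint $\nu\log(\nu/p)\le r$ describes a three-dimensional closed convex cone, and every REP constraint is assembled from such cones. No fixed number of them suffices, however large the semidefinite blocks are.

\begin{corollary}\label{cor:count}
The semialgebraic cone $\cS_\alpha^m$ is SDP-REP representable, and each of its SDP-REP lifts uses at least $m$ scalar entropy constraints.
\end{corollary}

\begin{proof}
Representability is clear. Suppose that $\cS_\alpha^m=\pi(L\cap\cK)$, where $\cK$ is a product of semidefinite cones and fewer than $m$ entropy cones $Q_j$. Proper faces of the $Q_j$ have dimension at most two and are polyhedral. As in Lemma~\ref{lem:duality}, we may therefore assume that $L$ meets the interior of $\cK$.

For $i=1,\dots,m$, let $X_i$ be the convex set of $\kappa\in L\cap\cK$ for which $\pi(\kappa)$ vanishes outside the $i$-th factor. Let $Y_i$ be the set of all $B\in\cK^*$ that occur in a certificate \eqref{eq:duality} for a functional in $\cS_\alpha^*$ applied to the $i$-th factor. If $i\ne i'$, $\kappa\in X_i$, and $B\in Y_{i'}$, then \eqref{eq:duality} forces the components of $\kappa$ and $B$ at each $Q_j$ to be orthogonal.

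Say that $Q_j$ \emph{serves} $i$ if some element of $X_i$ has its component in the interior of $Q_j$, and some element of $Y_i$ has a nonzero component at $Q_j$. By orthogonality, each $Q_j$ serves at most one index. So some index $i$ is not served at all.

For this $i$, drop the constraint $Q_j$ if all elements of $Y_i$ vanish there. Otherwise, replace $Q_j$ by a proper face that contains the corresponding components of $X_i$. Require in addition that $\pi(\kappa)$ vanish outside the $i$-th factor. The image of the resulting set in the $i$-th factor is a spectrahedral shadow containing $\cS_\alpha$. All certificates from $Y_i$ remain valid, so this image is contained in $\cS_\alpha^{**}=\cS_\alpha$. This contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The cones $\cS_\alpha$ also give classes of constrained problems. For $f\in\cS_\alpha$, let $f^h$ be its homogenization of degree six. Its minimum on $[0,1]^{N+1}$ is zero, and one fixed SDP-REP certifies this for all such $f$.

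No fixed level of the bounded degree SOS+SONC hierarchy \cite{DW26} or of Lasserre's hierarchy is exact on this class. Indeed, consider the $f$ for which $f^h$ lies in the closure of the certificate cone of that level. They form a spectrahedral shadow of polynomials nonnegative on $\R_{>0}^N$, so Theorem~\ref{thm:lower} applies. The same argument works for any other semidefinite representable certificate cone.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The SDP-REP framework of the SOS+SONC hierarchy supports semialgebraic certificate cones that no semidefinite program describes. For the cones constructed here, we determined exactly which fields of exponents permit a representation by linear matrix inequalities and power cones. Our examples are designed for this purpose, and we have not tried to make them small or numerically convenient.

\smallskip
We end with three problems. First, the construction uses a conjugate of $\alpha$ and an integer matrix with eigenvector $\vartheta$. It says nothing about the expressive power of a transcendental exponent $\beta$. Is every semialgebraic $\{\beta\}$-representable set a spectrahedral shadow?

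Second, our lifts use entropy constraints only through power cones. We do not know whether every semialgebraic SDP-REP representable set is $\R$-representable.

Third, Lemma~\ref{lem:dichotomy} relies on a full positive semidefinite moment matrix. The SONC cone needs no such block. Is every semialgebraic set that has a lift by entropy constraints alone second order cone representable?

\end{document}
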